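\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathsf H}
\newcommand{\kk}{\mathsf k}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Minimax rates for learning fractional SDEs]{Minimax rates for learning fractional stochastic differential equations}
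\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a stochastic differential equation in dimension $d\ge2$, driven by a fractional Brownian motion with Hurst index $H>1/2$, can be learned from $N$ densely sampled trajectories. The drift, the diffusion matrix $\sigma$ and the index $H$ are all unknown. For smooth periodic elliptic coefficients we prove matching upper and lower bounds, both for the coefficients and for the solution of the learned equation. Unlike in the Brownian case, the data determine $\sigma$ itself up to one constant orthogonal matrix. If both coefficients have smoothness $m$, the minimax $L^2$ rate for $\sigma$ is $N^{-m/(2m+d-1/H)}$, and the accuracy of the learned solution is limited by the part of $\sigma$ that is invisible in $\sigma\sigma^\top$. The proof shows that the Fisher information is an elliptic form, and that the solution depends on the coefficients through norms that are exactly one derivative weaker. The rates are attained by shallow neural networks that minimise an explicit loss.
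\end{abstract}

\maketitle

\section{Introduction}

Fractional Brownian motion (fBm) with Hurst index $H>1/2$ is the basic model of a noise with long memory. A nonlinear system exposed to such a noise is described by the Young equation
\begin{equation}\label{eq:sde}
X_t=X_0+\int_0^t b(X_s)\,ds+\int_0^t\sigma(X_s)\,dB_s,\qquad t\in[0,1],
\end{equation}
where $B$ is a $d$-dimensional fBm. When no parametric form of $b$ and $\sigma$ is available, they are fitted to observed trajectories, often by neural networks.

Dehshiri, Martinez and Viitasaari \cite{DMV} split the error of such a procedure into three parts, caused by time discretisation, by the estimation of $H$, and by the approximation of the coefficients. They bound the last part by Sobolev norms of the coefficient errors, and ask in effect which norms one should aim at. This leaves open the statistical question behind the procedure. Given $N$ trajectories, and without seeing the noise, how small can the error be made, and by which method?

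\medskip
\noindent{\bf Contributions and related works.}
We answer this question for smooth, periodic and elliptic coefficients, see Theorem \ref{thm:main}. Suppose for simplicity that $b$ and $\sigma$ have the same Sobolev smoothness $m$. Up to a constant rotation of the noise, the minimax rates are
\[
N^{-\frac{m}{2m+d-1/H}}\ \text{ for $\sigma$ in $L^2$},\qquad
\begin{cases}\sqrt{\log N/N},&d=2,\\[2pt] N^{-\frac{m+1-1/(2H)}{2m+d-1/H}},&d\ge3,\end{cases}\ \text{ for the solution.}
\]

These rates come from an effect that is absent for Brownian noise, for additive noise, and in dimension one. Write $\sigma=a^{1/2}R$, where $a=\sigma\sigma^\top$ and $R(x)$ is orthogonal. Quadratic variations recover $a$ very accurately. For $H=1/2$ the field $R$ has no influence on the law of $X$. For $H>1/2$ it does, because it rotates correlated increments against each other. However, a trajectory carries only finite information about $R$, even if it is observed continuously. At equal smoothness, $R$ limits the accuracy of the solution more than the drift does.

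Theorem \ref{thm:norms} identifies the norms involved. When $a$ is fixed, the data measure $\sigma$ and $b$ in the Sobolev norms of orders $\frac1{2H}$ and $1-\frac1{2H}$. The solution depends on them through the norms of orders $\frac1{2H}-1$ and $-\frac1{2H}$.

Nonparametric drift estimation for scalar equations with additive fractional noise is studied in \cite{Sau,CM,Mar}. For parametric problems and quadratic variations see \cite{KMR,PTV} and the survey \cite{ABP}. For Brownian noise, minimax estimation of $a$ by neural networks is treated in \cite{NN}. We know of no earlier convergence rate, upper or lower, for the nonparametric estimation of the full matrix $\sigma$ in \eqref{eq:sde}. Stability in negative norms of the drift is familiar from regularisation by additive noise \cite{CG,BLM}. The exponent $\frac1{2H}-1$ appears in \cite{MP,MM}, where $\int f(X)\,dB$ is controlled by H\"older norms of $f$ of any larger order. Theorem \ref{thm:norms}(a) reaches the endpoint in the $L^2$ scale, at the price of smooth coefficients and a random initial state.

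Our proofs borrow several classical devices. We whiten the noise by the fundamental martingale \cite{NVV} and use martingale estimating functions, as in \cite{BS}. We invert the Fisher information, in the spirit of \cite{NR}, by freezing coefficients and by Aubin--Nitsche duality \cite{Cia}. For stability we combine Bismut's integration by parts \cite{Bis} with a martingale approximation of the type used in \cite{MW}. The main new step is the ellipticity of the information in Appendix \ref{sec:info}.

Section \ref{sec:main} contains the assumptions and the main results. Section \ref{sec:nn} constructs the loss and applies it to neural networks. The proofs are in Appendix \ref{sec:proofs}.

\section{Main results}\label{sec:main}

Let $X^\theta$ be the solution of \eqref{eq:sde} with coefficients $\theta=(\sigma,b)$, and let $P_\theta$ be its law. We observe
\[
X^i_{j/M},\qquad 1\le i\le N,\quad 0\le j\le M,
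\]
where $X^1,\dots,X^N$ are independent with law $P_\theta$. A candidate for $\theta$ is denoted by $\vartheta=(\tilde\sigma,\tilde b)$, and we put $a=\sigma\sigma^\top$ and $\tilde a=\tilde\sigma\tilde\sigma^\top$. If $O$ is a constant orthogonal matrix, then $OB$ is again an fBm. Hence $\vartheta$ and $\vartheta O:=(\tilde\sigma O,\tilde b)$ give the same law, and errors must be measured modulo $O$.

\subsection{Notation and assumptions}
Let $\T^d=\R^d/\Z^d$, $e_k(x)=e^{2\pi ik\cdot x}$ and $\ang k=(1+|k|^2)^{1/2}$. For $s\in\R$, the Sobolev space $\Hs^s$ on $\T^d$ has the norm $\|f\|_s^2=\sum_k\ang k^{2s}|\hat f(k)|^2$. Matrices carry the Frobenius norm. We write $\|\cdot\|_{L^p}$ for the norm of $L^p(\Omega)$ and $[\cdot]_\beta$ for the H\"older seminorm in time.

\smallskip
\noindent{\bf (H1)} We have $d\ge2$, and $H$ lies in a known interval $[\underline H,\overline H]\subset(\frac12,1)$.

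\smallskip
\noindent{\bf (H2)} The initial state $X_0$ is independent of $B$. Its law does not depend on $\theta$, and modulo $\Z^d$ it has a smooth positive density $\rho_0$, which need not be known.

\smallskip
\noindent{\bf (H3)} For given $m_\sigma,m_b\ge d+6$ and $L>\sqrt d$, the pair $\theta$ belongs to the set $\Theta$ of $\Z^d$-periodic maps $\sigma:\R^d\to\R^{d\times d}$ and $b:\R^d\to\R^d$ with
\[
\|\sigma\|_{m_\sigma}<L,\qquad \|b\|_{m_b}<L,\qquad \sup_x|\sigma(x)^{-1}|<L.
\]

Set
\[
\nu=H-\tfrac12,\qquad s_\sigma=\tfrac1{2H},\qquad s_b=1-\tfrac1{2H},\qquad \kappa=\min(m_\sigma-s_\sigma,\ m_b-s_b).
\]
For a pair $v=(f,g)$ let $\tn v_r^2=\|f\|_{s_\sigma+r}^2+\|g\|_{s_b+r}^2$. For a process $Z$ and $\alpha\in(0,\frac12)$ we use the mean-square version of the path norm of \cite{DMV},
\[
\|Z\|_{\alpha,\infty}=\sup_{t\le1}\Big(\|Z_t\|_{L^2}+\int_0^t\frac{\|Z_t-Z_s\|_{L^2}}{(t-s)^{1+\alpha}}\,ds\Big).
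\]
The \emph{coefficient error} and the \emph{solution error} are
\[
d_r(\vartheta,\theta)=\inf_{O}\tn{\vartheta O-\theta}_r,\qquad
\cE_\alpha(\vartheta,\theta)=\inf_O\|X^{\vartheta O}-X^\theta\|_{\alpha,\infty}.
\]
Here both solutions use the same pair $(X_0,B)$, independent of the data. By rotation invariance, both errors are pseudometrics.

The constants in $\lesssim$ and $\asymp$ may depend on $H$, on the fixed quantities in (H1)--(H3), and on exponents such as $\alpha$ and $r$. They never depend on $N$, $M$, $\theta$ or $\vartheta$.

\subsection{Formulation of the main results}
For $N\ge2$ and $r\in[-1,0]$ put
\[
\varepsilon_N(r)=\begin{cases}\sqrt{\log N/N},&\text{if $d=2$ and $r=-1$},\\ N^{-(\kappa-r)/(2\kappa+d)},&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H3)}. There is $A=A(d,\underline H,\overline H)$ such that, for $M\ge N^A$, $r\in[-1,0]$ and $\alpha\in(0,\frac12)$,
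\begin{align}
\inf_{\hat\theta}\sup_{\theta\in\Theta}\E_\theta\, d_r(\hat\theta,\theta)^2&\asymp\varepsilon_N(r)^2,\label{eq:main1}\\
\inf_{\hat\theta}\sup_{\theta\in\Theta}\E_\theta\,\cE_\alpha(\hat\theta,\theta)^2&\asymp\varepsilon_N(-1)^2.\label{eq:main2}
\end{align}
The infima are over $\Theta$-valued estimators. The upper bounds are attained without knowledge of $H$. The lower bounds hold even if $H$ is known and the trajectories are observed continuously.

If $\kappa=m_\sigma-s_\sigma$, the lower bounds hold already on the subclass $\{b=0,\ \sigma\sigma^\top=\mathrm{Id}\}$. If $\kappa=m_b-s_b$, they hold on the subclass $\{\sigma=\mathrm{Id}\}$. In either case the lower bound in \eqref{eq:main1} holds for the error of the varying coefficient alone.
\end{theorem}

Since $s_\sigma>s_b$, the first case occurs whenever $m_b\ge m_\sigma$. Taking $r=-s_\sigma$ then gives
\[
\inf_{\hat\sigma}\sup_{\theta\in\Theta}\Big(\E_\theta\inf_O\|\hat\sigma O-\sigma\|_0^2\Big)^{1/2}\asymp N^{-m_\sigma/(2m_\sigma+d-1/H)}.
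\]
This is polynomially slower than $N^{-1/2}$, whereas the same estimator recovers $a$ at least at the rate $N^{-1/2}$, see \eqref{eq:a}.

\begin{theorem}\label{thm:norms}
Assume {\rm(H1)--(H3)} and let $\theta,\vartheta\in\Theta$.
\begin{itemize}
\item[(a)] For every $\alpha\in(0,\frac12)$,
\[
\|X^\vartheta-X^\theta\|_{\alpha,\infty}\lesssim\|\tilde\sigma-\sigma\|_{\frac1{2H}-1}+\|\tilde b-b\|_{-\frac1{2H}}.
\]
Neither Sobolev exponent can be lowered.
\item[(b)] If $\tilde a=a$, the relative entropy satisfies
\[
\mathrm{KL}(P_\theta\,|\,P_\vartheta)\asymp\inf_O\|\tilde\sigma O-\sigma\|_{\frac1{2H}}^2+\|\tilde b-b\|_{1-\frac1{2H}}^2.
\]
\end{itemize}
\end{theorem}

\begin{remark}
For autonomous coefficients, the bound of \cite{DMV} needs one derivative of each error in $L^p$ with $p>d$. Part (a) needs a negative number of derivatives in $L^2$. On the other hand, their bound is pathwise and covers degenerate and time-dependent coefficients, which ours does not.
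\end{remark}

\begin{remark}
The lower bound in \eqref{eq:main2} is proved for the error at time $1$. It therefore also holds when the supremum over time is inside the expectation. We do not claim the upper bound for that stronger norm. We have not optimised the exponent $A$ or the smoothness threshold $d+6$.
\end{remark}

\section{Application to learning by neural networks}\label{sec:nn}

A loss that compares simulated and observed paths under the same noise needs access to that noise. We use instead the noise that a candidate $\vartheta$ would need in order to produce an observed path $y$,
\[
B^\vartheta_t(y)=\int_0^t\tilde\sigma(y_s)^{-1}\big(dy_s-\tilde b(y_s)\,ds\big).
\]
We whiten this residual and penalise its correlation with the past.

\smallskip
\noindent{\bf Whitening.} Let $c_H^2=2H\,\Gamma(\frac32-H)^3\Gamma(H+\frac12)/\Gamma(2-2H)$, and for a path $Z$ put
\[
\cM_tZ=\int_0^ts^{-\nu}(t-s)^{-\nu}dZ_s,\qquad
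\cW_tZ=\frac1{c_H}\Big(t^\nu\cM_tZ-\nu\int_0^ts^{\nu-1}\cM_sZ\,ds\Big).
\]
Thus $d\cW_tZ=c_H^{-1}t^\nu d\cM_tZ$. By \cite{NVV}, $W=\cW B$ is a standard Brownian motion with the same filtration as $B$. For the path $\id(t)=t$, scaling gives $\frac d{dt}\cW_t\id=c_H't^{-\nu}$ with $c_H'>0$. We also need
\[
\cC_t(F,Z)=\int_0^t\kk_t(s)(F_t-F_s)\,dZ_s,\qquad \kk_t(s)=\frac\nu{c_H}\Big(\frac ts\Big)^\nu(t-s)^{-1-\nu}.
\]

\noindent{\bf Test processes.} Let $q=(d+5)/2$ and $\mathbf y_t=(t,y_t)$. For $k,l\in\Z^d$ define the $\mathbb C^{d+2}$-valued process
\[
\zeta_t^{k,l}(y)=\ang l^{-q}\Big(\ang k^{-s_\sigma}\cC_t\big(e_k(y),{\textstyle\int_0^\cdot} e_l(y)\,d\mathbf y\big),\ \ang k^{-s_b}\big[c_H't^{-\nu}e_k(y_t)+\cC_t(e_k(y),\id)\big]\Big).
\]
For an integer $n$ put
\[
S_{k,l}(\vartheta;y,H)=\sum_{j=1}^{n-1}\zeta_{j/n}^{k,l}(y)\otimes\big(\cW_{(j+1)/n}-\cW_{j/n}\big)B^\vartheta(y).
\]

\noindent{\bf Estimation of $H$ and $a(X_0^i)$.} We use quadratic variations, as in \cite{KMR}. With $M_0=\lfloor\sqrt M\rfloor$ let
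\[
Q_i(h)=\frac1{M_0}\sum_{j=1}^{M_0}\big(X^i_{jh/M}-X^i_{(j-1)h/M}\big)^{\otimes2},\qquad h=1,2.
\]
Let $\hat H$ be the point of $[\underline H,\overline H]$ nearest to $\frac12\log_2(\operatorname{tr}Q_1(2)/\operatorname{tr}Q_1(1))$, with $\hat H=\underline H$ if this is undefined. Put $\hat a_i=M^{2\hat H}Q_i(1)$. Let $K_N=N^{1/(2\kappa+d)}$, and let $\hat K$ be the same number computed with $\hat H$ in place of $H$. Note that
\begin{equation}\label{eq:eps}
\varepsilon_N(r)^2\asymp\frac1N\sum_{0<|k|\le K_N}|k|^{2r},\qquad K_N^{r-\kappa}+N^{-1/2}\lesssim\varepsilon_N(r).
\end{equation}

\noindent{\bf Loss function.} Let $\bar X^i$ be the linear interpolation of the $i$th observed trajectory. For $r\in[-1,0]$ set
\[
\cL(\vartheta)=\bigg(\sum_{|k|\le\hat K,\ |l|\le N}\ang k^{2r}\Big|\frac1N\sum_{i=1}^NS_{k,l}(\vartheta;\bar X^i,\hat H)\Big|^2\bigg)^{1/2}+N\max_{i\le N}|\tilde a(X_0^i)-\hat a_i|.
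\]

\begin{proposition}\label{prop:loss}
There are $A_1$ and $A$, depending only on $d,\underline H,\overline H$, with the following property. Let $n=\lceil N^{A_1}\rceil$, $M\ge N^A$ and $\theta\in\Theta$. Then there are an event $\Omega_N$ with $\mathbb P(\Omega_N^c)\lesssim1/N$ and a random variable $R_N$ with $\|R_N\|_{L^2}\lesssim\varepsilon_N(r)$ such that, on $\Omega_N$,
\[
\cL(\theta)\lesssim R_N,\qquad d_r(\vartheta,\theta)\lesssim\cL(\vartheta)+R_N\quad\text{for all }\vartheta\in\Theta.
\]
\end{proposition}

The value of the loss therefore bounds the error of any candidate in $\Theta$, however it was found. Consider the shallow networks
\[
x\mapsto\sum_j\omega_j\tanh\big(w_j\cdot(\cos2\pi x_1,\sin2\pi x_1,\dots,\cos2\pi x_d,\sin2\pi x_d)+c_j\big)
\]
with rational parameters, where $\omega_j\in\R^{d\times d}\times\R^d$. Let $\Theta_{\rm NN}$ be the countable set of those that lie in $\Theta$.

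\begin{corollary}\label{cor:nn}
Let $\hat\theta$ be the first element, in a fixed enumeration of $\Theta_{\rm NN}$, with $\cL(\hat\theta)\le\inf_{\Theta_{\rm NN}}\cL+N^{-1/2}$. Then $\hat\theta$ attains the rate in \eqref{eq:main1}. For $r=-1$ it also attains the rate in \eqref{eq:main2}.
\end{corollary}

\begin{proof}
Shallow $\tanh$ networks approximate smooth functions, together with any fixed number of derivatives, uniformly on compact sets \cite{Hor}. Since $\Theta$ is open in $\Hs^{m_\sigma}\times\Hs^{m_b}$, the set $\Theta_{\rm NN}$ is dense in it. The loss is continuous, so $\cL(\hat\theta)\le\cL(\theta)+N^{-1/2}$. Apply Proposition \ref{prop:loss} on $\Omega_N$ and the boundedness of $d_r$ on $\Omega_N^c$. Finally, $\cE_\alpha\lesssim d_{-1}$ by Theorem \ref{thm:norms}(a).
\end{proof}

We make no claim about the convergence of a particular optimisation algorithm.

\appendix
\section{Proofs of the main results}\label{sec:proofs}

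We write $Y=\mathcal O(h)$ if $\|Y\|_{L^p}\le C_ph$ for every $p<\infty$. The norm of $L^p(\Omega;\Hs^r)$ is $\|\cdot\|_{p;r}$, and $(\mathbf e_j)$ is the standard basis of $\R^d$. We put $B_t^0=t$, $H_0=1$, and $H_j=H$ for $1\le j\le d$.

For $\lambda\in\{1,2,4,\dots\}$, a \emph{$\lambda$-block} is a function with spectrum in $\{\lambda\le\ang k<2\lambda\}$. Its time scale is $\tau_\lambda=\lambda^{-1/H}$, so that
\[
\tau_\lambda^{-1/2}=\lambda^{s_\sigma},\qquad\tau_\lambda^{-\nu}=\lambda^{s_b}.
\]

\subsection{Preliminary estimates}

Let $\mathbb H$ be a separable Hilbert space, $\Delta$ an interval and $\beta>1/2$. Young's inequality, applied to the product $L^{2p}(\Omega;\mathbb H)\times L^{2p}(\Omega)\to L^p(\Omega;\mathbb H)$, gives
\begin{equation}\label{eq:young}
\Big\|\int_\Delta V\,dB^j\Big\|_{L^p(\Omega;\mathbb H)}\lesssim|\Delta|^{H_j}\Big(\sup_\Delta\|V\|+|\Delta|^\beta[V]_{\beta,\Delta}\Big),
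\end{equation}
where $V$ is measured in $L^{2p}(\Omega;\mathbb H)$. The process $V$ need not be adapted.

By (H3) the coefficients are bounded in $C^6$. Let $\phi_{t,s}$ be the flow that takes the position at time $t$ to the position at time $s$, for either order of $s$ and $t$. Put $U_{t,s}f=f\circ\phi_{t,s}$. The first four derivatives of the flow solve linear Young equations. For $\beta\in(\frac12,H)$ their $\beta$-H\"older norms in time are at most $C\exp(C[B]_\beta^{1/\beta})$, uniformly in the starting point, see \cite{HN} and \cite[Chapters 10--11]{FV}. This bound is $\mathcal O(1)$ by Fernique's theorem. Hence Young's inequality gives
\begin{equation}\label{eq:flow}
\|\phi_{t,s}-\id-\sigma(\cdot)(B_s-B_t)\|_{C^4}=\mathcal O(|t-s|),\qquad\|\phi_{t,s}-\id\|_{C^4}=\mathcal O(|t-s|^H).
\end{equation}
Given $B$, the position $X_t$ has the density $\rho_t=(\rho_0\circ\phi_{t,0})\det D\phi_{t,0}$ on $\T^d$, and
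\begin{equation}\label{eq:rho}
\|\rho_t\|_{C^1}+\|1/\rho_t\|_\infty=\mathcal O(1).
\end{equation}

\begin{lemma}\label{lem:U}
For integers $|r|\le2$, the operator norms between Sobolev spaces satisfy
\begin{gather*}
\|U_{t,s}\|_{r\to r}=\mathcal O(1),\qquad\|U_{t,s}-U_{t,s'}\|_{r+1\to r}=\mathcal O(|s-s'|^H),\\
\|U_{t,s}-1-\sigma(B_s-B_t)\cdot\nabla\|_{0\to-2}=\mathcal O(|t-s|).
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:flow} by the chain rule and a change of variables, and by duality if $r<0$. Let $\id+h$ be one of the flow maps, and $U$ its composition operator. If $\|h\|_{C^3}\le c$ with $c$ small, the maps $\id+zh$, $z\in[0,1]$, are diffeomorphisms that act uniformly boundedly on $\Hs^r$. Taylor's formula in $z$ then gives
\[
\|U-1\|_{r+1\to r}\lesssim\|h\|_{C^3},\qquad\|U-1-h\cdot\nabla\|_{0\to-2}\lesssim\|h\|_{C^3}^2.
\]
If $\|h\|_{C^3}>c$, the same bounds hold up to a factor $\mathcal O(1)$, by the triangle inequality. It remains to use \eqref{eq:flow} and $U_{t,s}-U_{t,s'}=U_{t,s'}(U_{s',s}-1)$.
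\end{proof}

From now on $\delta=\nu/2$.

\begin{lemma}\label{lem:sing}
Let $p\ge2$ and $t,\tau,\eta\in(0,1]$. Suppose that $V:[0,t]\to L^{2p}(\Omega;\mathbb H)$ satisfies $V_t=0$ and
\[
\|V_s-V_{s'}\|\le\Lambda\min\Big(1,\frac{|s-s'|}\tau\Big)^H,\qquad\|V_s\|\le\Lambda\eta\Big(1+\frac{t-s}\tau\Big).
\]
(For $\eta=1$ the second condition follows from the first.) Then
\[
\Big\|\int_0^t\kk_t(s)V_s\,dB_s^j\Big\|_{L^p(\Omega;\mathbb H)}\lesssim\Lambda\eta^\delta\times\begin{cases}\tau^{-1/2},&1\le j\le d,\\ \tau^{-\nu},&j=0.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\beta=H(1-\delta)>\frac12$, $z=(t-s)/\tau$ and $\omega(z)=\min(z^\beta,z^\delta)$. A geometric mean of the two conditions gives, for $s<s'$,
\[
\|V_s-V_{s'}\|\lesssim\Lambda\eta^\delta(1+z)^\delta\min(1,|s-s'|/\tau)^\beta.
\]
In particular $\|V_s\|\lesssim\Lambda\eta^\delta\omega(z)$. Partition $(0,t)$ into intervals $\Delta$ such that $|\Delta|\asymp\min(s,t-s,\tau)$ for all $s\in\Delta$. On each of them $\kk_t$ is comparable to a constant and $|\Delta||\kk_t'|\lesssim\kk_t$. Summing \eqref{eq:young} over the intervals bounds the integral by a constant times
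\[
\Lambda\eta^\delta\int_0^t\kk_t(s)\,\omega(z)\min(s,t-s,\tau)^{H_j-1}ds.
\]
Put $\varphi(z)=z^{-\nu}\omega(z)\min(z,1)^{H_j-1}$. In the last integral, the range $s>t/2$ contributes at most $C\tau^{H_j-1-\nu}\int_0^\infty\varphi(z)\,dz/z$. The range $s<t/2$ contributes at most $C\tau^{H_j-1-\nu}\varphi(t/\tau)$. Since $\varphi(z)\le\min(z^{\beta-1/2},z^{\delta-\nu})$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:LP}
Let $p\ge2$ and $r_-<r<r_+$. Suppose that a random linear operator $S$ satisfies $\|Sf\|_{p;r_\pm}\le\Lambda\lambda^{\gamma+r_\pm}\|f\|_0$ for all $\lambda$-blocks $f$. Then $\|Sf\|_{p;r}\lesssim\Lambda\|f\|_{\gamma+r}$ for all $f$.
\end{lemma}

\begin{proof}
Let $f_\lambda$ denote the blocks of $f$, and let $c=\min(r-r_-,r_+-r)$. Then
\[
\|(Sf_\lambda)_{\lambda'}\|_{p;r}\lesssim\Lambda\min(\lambda/\lambda',\lambda'/\lambda)^c\|f_\lambda\|_{\gamma+r}.
\]
By Minkowski's inequality, $\|Sf\|_{p;r}^2\le\sum_{\lambda'}\|(Sf)_{\lambda'}\|_{p;r}^2$. Conclude by the convolution inequality $\ell^1*\ell^2\subset\ell^2$.
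\end{proof}

For a row vector field $f$ and a scalar function $g$ on $\T^d$, let $v=(f,g)$ and
\[
\mu_t(v)=c_H't^{-\nu}g(X_t)+\cC_t(f(X),B)+\cC_t(g(X),\id).
\]
We apply this definition, and the ones based on it, row by row to a matrix $f$ and a vector $g$.

\begin{lemma}\label{lem:white}
Let $(1+\nu)/2<\beta\le1$. Uniformly in $t\in(0,1]$,
\begin{equation}\label{eq:pathwise}
|\cC_t(F,Z)|\lesssim[F]_\beta[Z]_\beta,\qquad|\cW_tZ|\lesssim[Z]_\beta.
\end{equation}
These bounds also hold for the derivatives in $H$, locally uniformly in $H$. If in addition $\beta>2\nu$, then $\cW Z$ on $[0,t]$ determines $Z-Z_0$ on $[0,t]$. Finally, for $f,g\in C^1$,
\begin{equation}\label{eq:white}
\cW_t\Big(\int_0^\cdot f(X)\,dB+\int_0^\cdot g(X)\,ds\Big)=\int_0^tf(X_s)\,dW_s+\int_0^t\mu_s(v)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Apply Young's inequality on intervals of length comparable to $\min(s,t-s)$. This gives $|\cC_t(F,Z)|\lesssim t^{2\beta-1-\nu}[F]_\beta[Z]_\beta$ and $|\cM_tZ|\lesssim t^{\beta-2\nu}[Z]_\beta$, hence \eqref{eq:pathwise}. Differentiation in $H$ only inserts logarithms, which the strict inequalities absorb.

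If $\beta>2\nu$, then $\cM_{0+}Z=0$. We can then invert $\cW$ by the formulas
\[
\cM_tZ=c_H\int_0^ts^{-\nu}d\cW_sZ,\qquad\int_0^t(t-s)^{\nu-1}\cM_sZ\,ds=\frac{\pi}{\sin\pi\nu}\int_0^ts^{-\nu}dZ_s.
\]

For smooth $F$ and $Z$, differentiate the identity
\[
\cM_t\Big(\int_0^\cdot F\,dZ\Big)=F_t\cM_tZ-\int_0^ts^{-\nu}(t-s)^{-\nu}(F_t-F_s)\,dZ_s.
\]
The terms containing $\dot F_t$ cancel, and we obtain
\[
\cW_t\Big(\int_0^\cdot F\,dZ\Big)=\int_0^tF\,d\cW Z+\int_0^t\cC_s(F,Z)\,ds.
\]
For smooth $F$ this extends to $Z=B$, by \eqref{eq:pathwise} and integration by parts. Now approximate $f(X)$ and $g(X)$ by one-sided mollifications in time, which are adapted. The integrals against $W$ converge to the It\^o integral, and the other terms converge by \eqref{eq:pathwise}.
\end{proof}

\subsection{Ellipticity of the information}\label{sec:info}

Define the information form $I(v,w)=\E\int_0^1\mu_t(v)\mu_t(w)\,dt$. Since $f(X_s)=(U_{t,s}f)(X_t)$, we have $\mu_t(v)=(T_tv)(X_t)$, where
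\[
T_tv=c_H't^{-\nu}g+\int_0^t\kk_t(s)\big[(f-U_{t,s}f)\,dB_s+(g-U_{t,s}g)\,ds\big].
\]
The random operator $T_t$ depends on $B$ and not on $X_0$. Conditioning on $B$ gives
\begin{equation}\label{eq:I}
I(v,w)=\E\int_0^1\!\!\int_{\T^d}\rho_t\,(T_tv)(T_tw)\,dx\,dt.
\end{equation}
Adding a constant to $f$ does not change $T_tv$. We call $v$ \emph{centred} if $\int f=0$.

\begin{proposition}\label{prop:bdd}
For $|r|\le1$, $p\ge2$ and $1\le i\le d$,
\begin{gather}
\|T_tv\|_{p;r}\lesssim t^{-\nu}\tn v_r,\qquad|I(v,w)|\lesssim\tn v_r\tn w_{-r},\label{eq:bdd}\\
|I(\partial_iw,v)+I(w,\partial_iv)|\lesssim\tn w_{1-\delta}\tn v_0.\label{eq:comm}
\end{gather}
\end{proposition}

\begin{proof}
Let $f$ be a scalar $\lambda$-block and $\mathbb H=\Hs^{\pm2}$. By Lemma \ref{lem:U}, the process $V_s=f-U_{t,s}f$ satisfies the conditions of Lemma \ref{lem:sing} with $\tau=\tau_\lambda$, $\eta=1$ and $\Lambda=C\lambda^{\pm2}\|f\|_0$. Lemma \ref{lem:LP} now gives the bound on $T_t$. The bound on $I$ follows from \eqref{eq:I}, \eqref{eq:rho} and $2\nu<1$.

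Next take
\[
V_s=[\partial_i,U_{t,s}]f=(\partial_i\phi_{t,s}-\mathbf e_i)\cdot U_{t,s}\nabla f.
\]
The first factor is $\mathcal O(|t-s|^H)$ in $C^2$, and $|t-s|^H\le\lambda^{-1}(1+|t-s|/\tau_\lambda)$. So Lemma \ref{lem:sing} applies with $\Lambda=C\lambda^{1\pm2}\|f\|_0$ and $\eta=1/\lambda$. By Lemma \ref{lem:LP}, the commutator $T_t'=[\partial_i,T_t]$ satisfies $\|T_t'v\|_{p;r}\lesssim\tn v_{r+1-\delta}$ for $|r|\le1$. After an integration by parts, the expression in \eqref{eq:comm} equals
\[
-\E\int_0^1\!\!\int_{\T^d}\big[\partial_i\rho_t\,T_tw\,T_tv+\rho_t\,T_t'w\,T_tv+\rho_t\,T_tw\,T_t'v\big]dx\,dt.
\]
Estimate the first two terms in $\Hs^0\times\Hs^0$, and the third in $\Hs^{1-\delta}\times\Hs^{\delta-1}$.
\end{proof}

\begin{proposition}\label{prop:coer}
For centred $v$ we have $I(v,v)\gtrsim\tn v_0^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: constant coefficients.} Fix $x_*\in\T^d$. Define $T_t^*$ like $T_t$, with $U_{t,s}$ replaced by the translation $U^*_{t,s}f=f(\cdot+\sigma(x_*)(B_s-B_t))$. We claim that, uniformly in $x_*$ and $t\in[\frac12,1]$,
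\begin{equation}\label{eq:frozen}
\tn v_0\lesssim\|T_t^*v\|_{2;0}+\|v\|_0.
\end{equation}
The operator $T_t^*$ is a random Fourier multiplier. For $k\ne0$ put
\[
\tau=|k|^{-1/H},\qquad z=|k|^{s_\sigma}\hat f(k),\qquad z_0=|k|^{s_b}\hat g(k),\qquad\xi=2\pi\sigma(x_*)^\top k/|k|.
\]
The vector $\xi$ stays in a fixed compact subset of $\R^d\setminus\{0\}$. The process $u\mapsto\tau^{-H}(B_t-B_{t-\tau u})$ is an fBm. Hence the $k$th Fourier coefficient of $T_t^*v$ has the law of
\[
Z(B)=c_H'\Big(\frac\tau t\Big)^\nu z_0+\frac\nu{c_H}\int_0^{t/\tau}\Big(1-\frac{\tau u}t\Big)^{-\nu}\frac{1-e^{-i\xi\cdot B_u}}{u^{1+\nu}}\,(z\,dB_u+z_0\,du).
\]
By Plancherel's identity, it suffices to show $\|Z(B)\|_{L^2}\gtrsim|(z,z_0)|$ for all small $\tau$.

Suppose that this fails. Then $Z(B)\to0$ in $L^2$ along a sequence for which $\tau\to0$ and $(\xi,z,z_0)$ converges, with limits $\xi\ne0$ and $|(z,z_0)|=1$. Every $w\in C_c^\infty((1,2);\R^d)$ is a Cameron--Martin direction, so $Z(B+w)\to0$ in probability as well. The difference $Z(B+w)-Z(B)$ only involves the integral over $[1,2]$. Passing to the limit gives $\Psi(B+w)=\Psi(B)$ almost surely, where
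\[
\Psi(y)=\int_1^2u^{-1-\nu}(1-e^{-i\xi\cdot y_u})(z\,dy_u+z_0\,du).
\]
The functional $\Psi$ is continuous on $C^\beta[0,2]$ for $\beta\in(\frac12,H)$, and $0$ lies in the support of $B$. Thus $\Psi(w)=0$ for all such $w$.

Take $w=\epsilon\psi(u)x$, with $x\in\R^d$ and a nonzero bump function $\psi\ge0$, and expand in $\epsilon$. The first order gives $z_0=0$. The second order then gives
\[
(\xi\cdot x)(zx)\int_1^2u^{-2-\nu}\psi(u)^2du=0\qquad\text{for all }x\in\R^d.
\]
So $z=0$, a contradiction.

\smallskip
\emph{Step 2: variable coefficients.} We show that
\begin{equation}\label{eq:garding}
\tn v_0\lesssim\|T_tv\|_{2;0}+\|v\|_0,\qquad t\in[\tfrac12,1].
\end{equation}
For small $\epsilon$ choose functions $\chi_\iota$ with $\sum_\iota\chi_\iota^2=1$ and $\|\chi_\iota\|_{C^j}\lesssim\epsilon^{-j}$. We take $\chi_\iota$ supported in a ball of radius $\epsilon$ around $x_\iota$, such that the doubled balls have bounded overlap. Let $T_t^\iota$ and $U_{t,s}^\iota$ be frozen at $x_\iota$, and put
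\[
Sv=\big(\chi_\iota T_tv-T_t^\iota(\chi_\iota v)\big)_\iota.
\]
We take $\ell^2$ norms in $\iota$. A scalar $\lambda$-block $f$ of a component of $v$ contributes to $Sv$ an integral as in Lemma \ref{lem:sing}, with
\[
V_s=\big(U_{t,s}^\iota(\chi_\iota f)-\chi_\iota U_{t,s}f\big)_\iota,\qquad\tau=\tau_\lambda.
\]
In $\Hs^{\pm1}$ the conditions of the lemma hold with $\eta=1$ and $\Lambda=C\epsilon^{-2-d}\lambda^{\pm1}\|f\|_0$. In $\Hs^0$ the first condition holds with $\Lambda=C\|f\|_0$ as soon as $\lambda\ge1/\epsilon$.

For the second condition in $\Hs^0$, write
\[
V_s^\iota=(U_{t,s}^\iota\chi_\iota-\chi_\iota)\,U_{t,s}^\iota f+\chi_\iota(U_{t,s}^\iota-U_{t,s})f.
\]
The first term has norm at most $C_\epsilon|t-s|^H\|f\|_0$. By Markov's inequality, so does the second term restricted to the event
\[
\big\{\|\phi_{t,s}-\id\|_{C^1}+\|\sigma\|_\infty|B_t-B_s|>\epsilon\big\}.
\]
Off this event, interpolate linearly between $\phi_{t,s}$ and the frozen translation. The intermediate maps are diffeomorphisms with Jacobian close to $1$, and they send $\operatorname{supp}\chi_\iota$ into the doubled ball. By \eqref{eq:flow}, the two end maps differ on $\operatorname{supp}\chi_\iota$ by $\mathcal O(\epsilon|t-s|^H+|t-s|)$, simultaneously for all $\iota$. Integrating $\nabla f$ along the interpolation and using bounded overlap, we get
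\begin{align*}
\|V_s\|_{4;0}&\lesssim\big(\epsilon\lambda|t-s|^H+\lambda|t-s|+C_\epsilon|t-s|^H\big)\|f\|_0\\
&\le\big(\epsilon+\tau^{1-H}+C_\epsilon\tau^H\big)\Big(1+\frac{t-s}\tau\Big)\|f\|_0.
\end{align*}
For $\lambda\ge\lambda_\epsilon$ we may therefore take $\eta=\epsilon$ in $\Hs^0$.

On these blocks, the bound for $S$ has the factor $\epsilon^\delta$ in $\Hs^0$ and the factor $\epsilon^{-2-d}$ in $\Hs^{\pm1}$. By interpolation it has the factor $\epsilon^{\delta/2}$ in $\Hs^{\pm r_0}$, for a small $r_0>0$ independent of $\epsilon$. Apply Lemma \ref{lem:LP} to these blocks, and bound the finitely many other blocks directly. This gives
\[
\|Sv\|_{2;0}\le C\epsilon^{\delta/2}\tn v_0+C_\epsilon\|v\|_0.
\]
Moreover,
\[
\sum_\iota|\chi_\iota(x)f(x)-\chi_\iota(y)f(y)|^2\ge\tfrac12|f(x)-f(y)|^2-C_\epsilon|x-y|^2|f(y)|^2.
\]
Since $s_\sigma,s_b\in(0,1)$, the double integral form of the Sobolev norms yields $\tn v_0^2\le C\sum_\iota\tn{\chi_\iota v}_0^2+C_\epsilon\|v\|_0^2$. Now apply \eqref{eq:frozen} to each $\chi_\iota v$, use $\sum_\iota\|\chi_\iota T_tv\|_0^2=\|T_tv\|_0^2$, and fix $\epsilon$ small. This proves \eqref{eq:garding}.

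\smallskip
\emph{Step 3: low frequencies.} Here we use small times. Put $y(t)=\|T_tv\|_{2;0}$ and $Y^2=\int_0^1y(t)^2dt$. Apply Lemma \ref{lem:sing} in $\Hs^{-1}$, with $\tau=t$ and $\Lambda=Ct^H\|v\|_0$. It gives $\|T_tv-c_H't^{-\nu}g\|_{2;-1}\lesssim t^\nu\|v\|_0$, so that
\begin{equation}\label{eq:lowg}
\|g\|_{-1}\lesssim t^\nu y(t)+t^{2\nu}\|v\|_0.
\end{equation}
Next apply the lemma in $\Hs^{-2}$ to $V_s=f-U_{t,s}f-\sigma(B_t-B_s)\cdot\nabla f$. By Lemma \ref{lem:U} we can take the same $\tau$ and $\Lambda$, and $\eta=t^{1-H}$. With $\sigma_i$ the columns of $\sigma$, we get
\[
\Big\|T_tv-c_H't^{-\nu}g-\sum_{i,j}(\sigma_i\cdot\nabla f_j)\,\cC_t(B^i,B^j)\Big\|_{2;-2}\lesssim t^{\nu+\delta(1-H)}\|v\|_0.
\]
The matrix $(\cC_t(B^i,B^j))$ has the law of $t^\nu(\cC_1(B^i,B^j))$, and its entries are linearly independent. Indeed, by \eqref{eq:pathwise} and the support of $B$, a relation $\sum c_{ij}\cC_1(B^i,B^j)=0$ would hold with $B$ replaced by any smooth path. A path with a single increasing coordinate gives $c_{ii}=0$. A path in which first coordinate $j$ and afterwards coordinate $i$ increases has a positive $(i,j)$ entry and a zero $(j,i)$ entry. This gives $c_{ij}=0$.

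Since $\sigma^{-1}$ is bounded in $C^2$, the sum over $i,j$ therefore has norm at least $ct^\nu\|\nabla f\|_{-2}$. As $\int f=0$, we obtain
\begin{equation}\label{eq:lowf}
\|f\|_{-1}\lesssim t^{-\nu}y(t)+t^{-2\nu}\|g\|_{-1}+t^{\delta(1-H)}\|v\|_0.
\end{equation}
Every interval $[t_0/2,t_0]$ contains a point with $y(t)\le(2/t_0)^{1/2}Y$. Use \eqref{eq:lowf} at such a small time, and \eqref{eq:lowg} at a much smaller one. This shows $\|v\|_{-1}\le\epsilon\|v\|_0+C_\epsilon Y$ for every $\epsilon>0$. By \eqref{eq:garding} and interpolation, $\tn v_0\lesssim Y+\|v\|_{-1}$. Hence $\tn v_0\lesssim Y$.

\smallskip
\emph{Step 4: the density.} By H\"older's inequality, \eqref{eq:rho} and \eqref{eq:bdd},
\[
Y^2\le\E\int_0^1\|\rho_t^{1/2}T_tv\|_0\,\|\rho_t^{-1/2}\|_\infty\|T_tv\|_0\,dt\lesssim I(v,v)^{1/2}\tn v_0.
\]
Together with Step 3 this proves the proposition.
\end{proof}

We now pass to weaker norms. Let $\mathcal V_K$ be the space of centred pairs with spectrum in $\{|k|\le K\}$, and let $\Pi_K$ be the Fourier projection on these frequencies.

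\begin{proposition}\label{prop:dual}
For centred $v$, $r\in[-1,0]$ and $K\ge1$,
\[
\tn v_r\lesssim\sup_{w\in\mathcal V_K\setminus\{0\}}\frac{|I(v,w)|}{\tn w_{-r}}+K^{r-\kappa}\tn v_\kappa.
\]
\end{proposition}

\begin{proof}
Let $(\cdot,\cdot)$ be the inner product of $\tn\cdot_0$. By Proposition \ref{prop:coer}, for each $z\in\mathcal V_K$ there is a unique $w=G_Kz\in\mathcal V_K$ with $I(w,\cdot)=(z,\cdot)$ on $\mathcal V_K$. It satisfies $\tn w_0\lesssim\tn z_0$. Since $\partial_i$ preserves $\mathcal V_K$, \eqref{eq:comm} gives
\begin{align*}
\tn{\partial_iw}_0^2\lesssim I(\partial_iw,\partial_iw)&\lesssim|(z,\partial_i^2w)|+\tn w_{1-\delta}\tn{\partial_iw}_0\\
&\lesssim\big(\tn z_1+\tn w_{1-\delta}\big)\tn{\partial_iw}_0.
\end{align*}
Absorbing the term of lower order, we find $\tn w_1\lesssim\tn z_1$. By interpolation, $\tn{G_Kz}_{-r}\lesssim\tn z_{-r}$ uniformly in $K$. Therefore
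\[
\tn{\Pi_Kv}_r=\sup_{z\in\mathcal V_K}\frac{I(G_Kz,\Pi_Kv)}{\tn z_{-r}}\lesssim\sup_{w\in\mathcal V_K}\frac{|I(w,\Pi_Kv)|}{\tn w_{-r}}.
\]
It remains to use \eqref{eq:bdd} and $\tn{v-\Pi_Kv}_r\le K^{r-\kappa}\tn v_\kappa$.
\end{proof}

Under $P_\theta$ the residual noise is $B^\vartheta(X)=\int F(X)\,dB+\int G(X)\,ds$, where
\begin{equation}\label{eq:FG}
F=\tilde\sigma^{-1}\sigma,\qquad G=\tilde\sigma^{-1}(b-\tilde b).
\end{equation}
Put $\bar F=\int F$ and $v_\vartheta=(F-\bar F,G)$. By (H3) and $s_b<s_\sigma$, we have $\tn{v_\vartheta}_\kappa\lesssim1$.

\begin{lemma}\label{lem:alg}
For $r\in[-1,0]$ we have $\tn{v_\vartheta}_r\lesssim d_r(\vartheta,\theta)\lesssim\tn{v_\vartheta}_r+\|\tilde a-a\|_1$.
\end{lemma}

\begin{proof}
Functions bounded in $C^1$ are bounded multipliers on $\Hs^s$ for $|s|\le1$. Since $\sigma-\tilde\sigma O=\tilde\sigma(F-O)$, it follows that $d_r(\vartheta,\theta)\asymp\tn{v_\vartheta}_r+\inf_O|\bar F-O|$. The singular value decomposition gives $\inf_O|\bar F-O|\le|\bar F\bar F^\top-\mathrm{Id}|$. Now take the $\Hs^{s_\sigma+r}$ norm in
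\[
\bar F\bar F^\top-\mathrm{Id}=\tilde\sigma^{-1}(a-\tilde a)(\tilde\sigma^{-1})^\top-(F-\bar F)F^\top-\bar F(F-\bar F)^\top.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norms}(b)]
Let $\xi=\cW B^\vartheta(X)$. The path $X$ solves the equation with coefficients $\vartheta$ driven by $B^\vartheta(X)$. By Lemma \ref{lem:white}, the map $X\mapsto(X_0,\xi)$ therefore has a measurable nonanticipative inverse. In particular it preserves relative entropy.

Under $P_\vartheta$, the process $\xi$ is a Brownian motion independent of $X_0$. If $\tilde a=a$, then $F$ takes orthogonal values. So under $P_\theta$, \eqref{eq:white} and L\'evy's theorem show that $\xi$ is a Brownian motion plus the drift $\int\mu_t(v_\vartheta)\,dt$. This drift is adapted to $(X_0,\xi)$ and has finite expected energy. For such a process the relative entropy with respect to Wiener measure is half the expected energy, by the likelihood formula in \cite[Chapter 7]{LS}. Hence $\mathrm{KL}(P_\theta|P_\vartheta)=\frac12I(v_\vartheta,v_\vartheta)$. Propositions \ref{prop:bdd} and \ref{prop:coer} and Lemma \ref{lem:alg} finish the proof.
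\end{proof}

\subsection{Coefficient approximation error}

Write $\phi_u=\phi_{0,u}$ and $J_u=D\phi_u$, and let $(\cF_t)$ be the filtration of $B$. Fix $j\in\{0,\dots,d\}$. For a random field $w$ and a function $f$ put
\[
Y_{s,t}(w,f)(x)=\int_s^tw_u(x)f(\phi_u(x))\,dB_u^j.
\]

\begin{lemma}\label{lem:avg}
If $w$ is an entry of $J^{-1}$, then $\|Y_{s,t}(w,f)\|_{4;0}\lesssim|t-s|^{1/2}\|f\|_{(1/2-H_j)/H}$.
\end{lemma}

\begin{proof}
Let $f$ be a $\lambda$-block and $\tau=\tau_\lambda$. We first prove, for every polynomial $w$ in the entries of $J^{-1}$, $J$ and $D^2\phi$, that
\begin{equation}\label{eq:avg}
\|Y_{s,t}(w,f)\|_{4;0}\lesssim|t-s|^{1/2}\tau^{H_j-1/2}\|f\|_0.
\end{equation}

\emph{Step 1: short intervals.} Call $w$ a \emph{weight} if $\|w_u\|_\infty=\mathcal O(1)$ and $\|w_u-w_{u'}\|_\infty=\mathcal O(|u-u'|^H)$. By \eqref{eq:flow}, polynomials in the entries of $J^{-1},J,D^2\phi,D^3\phi$ are weights. For every weight, \eqref{eq:young} and Lemma \ref{lem:U} give
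\begin{equation}\label{eq:short}
\|Y_{s,t}(w,f)\|_{p;0}\lesssim|t-s|^{H_j}\|f\|_0,\qquad t-s\le\tau.
\end{equation}
This proves \eqref{eq:avg} for $t-s\le\tau$, and in particular for $\lambda=1$. For $\lambda\ge2$ write $f=\operatorname{div}P$, where $P$ is a vector of $\lambda$-blocks with $\|P\|_0\lesssim\tau^H\|f\|_0$.

\smallskip
\emph{Step 2: decay of conditional expectations.} We claim that
\begin{equation}\label{eq:cond}
\|\E[Y_{s,t}(w,f)\,|\,\cF_{s-h}]\|_{4;0}\lesssim(\tau/h)^H\tau^{H_j}\|f\|_0,\qquad t-s\le\tau,\quad0<h\le s.
\end{equation}
The flow and its spatial derivatives are differentiable functions of the driving path, and their derivatives have all moments, see \cite{NS,FV}. In a direction $\gamma$ one has
\[
D_\gamma\phi_u(y)=J_u(y)\int_0^uJ_{u'}^{-1}(y)\sigma(\phi_{u'}(y))\,d\gamma_{u'}.
\]
Choose $\psi\in C_c^\infty(s-h,s)$ with $\int\psi=1$, $|\psi|\lesssim h^{-1}$ and $|\psi'|\lesssim h^{-2}$. For fixed $x$ define the adapted directions
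\[
\dot\gamma_u^i=\psi(u)\,\sigma(\phi_u(x))^{-1}J_u(x)\mathbf e_i.
\]
For $u\ge s$ we then have $D_{\gamma^i}\phi_u(y)=J_u(y)\Gamma^i(x,y)$. Here $\Gamma^i$ does not depend on $u$, $\Gamma^i(x,x)=\mathbf e_i$, and $\sup_x\|\Gamma^i(x,\cdot)\|_{C^2}=\mathcal O(1)$.

Put $w^{il}=w\,(J^{-1})_{il}$. The preceding formula shows that $x\mapsto D_{\gamma^i}w^{il}_u(x)$ is a weight on $[s,t]$. Since $\gamma^i$ is constant on $[s,t]$, the chain rule gives, at the point $x$,
\begin{equation}\label{eq:ibp}
Y_{s,t}(w,f)=\sum_{i,l}\big[D_{\gamma^i}Y_{s,t}(w^{il},P_l)-Y_{s,t}(D_{\gamma^i}w^{il},P_l)\big].
\end{equation}
By \eqref{eq:short}, the second term has norm at most $C\tau^{H+H_j}\|f\|_0$.

For the first term, let $\beta\in(\frac12,H)$. We have $|\dot\gamma^i|\le Rh^{-1}$ and $[\dot\gamma^i]_\beta\le Rh^{-1-\beta}$, where $R=\mathcal O(1)$ does not depend on $x$. Fractional noise has spectral density $c|\omega|^{-2\nu}$. So the Cameron--Martin norm of $\gamma^i$ is at most a constant times the homogeneous Sobolev norm of $\dot\gamma^i$ of order $\nu$ on $\R$. By scaling, this is at most $CRh^{-H}$. Thus $g=\frac d{du}\cW_u\gamma^i$ is adapted, vanishes before time $s-h$, and satisfies $\|g\|_{L^2(0,1)}\lesssim Rh^{-H}$. For $Z=Y_{s,t}(w^{il},P_l)(x)$, Gaussian integration by parts gives
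\begin{align*}
\big|\E[D_{\gamma^i}Z\,|\,\cF_{s-h}]\big|^2&=\Big|\E\Big[Z\int_{s-h}^1g\cdot dW\,\Big|\,\cF_{s-h}\Big]\Big|^2\\
&\lesssim h^{-2H}\,\E[|Z|^2\,|\,\cF_{s-h}]\,\E[R^2\,|\,\cF_{s-h}].
\end{align*}
Integrate in $x$, and use H\"older's inequality and \eqref{eq:short} with $p=8$. This proves \eqref{eq:cond}.

\smallskip
\emph{Step 3: summation.} Let $t-s>\tau$. Divide $[s,t]$ into $m$ equal intervals $[t_{i-1},t_i]$ of length in $(\tau/2,\tau]$. Put $\xi_i=Y_{t_{i-1},t_i}(w,f)$, $\E_i=\E[\,\cdot\,|\cF_{t_{i\vee0}}]$ and $\Lambda=\tau^{H_j}\|f\|_0$. By Steps 1 and 2, $\|\E_{i-l}\xi_i\|_{4;0}\lesssim\Lambda l^{-H}$ for $1\le l\le i$. Decompose
\[
\xi_i=(\xi_i-\E_{i-1}\xi_i)+\sum_{l\text{ dyadic},\ l<m}(\E_{i-l}-\E_{i-2l})\xi_i+\E_0\xi_i.
\]
For fixed $l$, the middle terms vanish for $i\le l$, and they are martingale differences along each residue class of $i$ modulo $l$. Burkholder's inequality in the Hilbert space $\Hs^0$ gives
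\[
\Big\|\sum_i\xi_i\Big\|_{4;0}\lesssim\Lambda\Big(\sqrt m+\sum_{l\text{ dyadic}}l\sqrt{m/l}\;l^{-H}+m^{1-H}\Big)\lesssim\Lambda\sqrt m,
\]
because $H>1/2$. This proves \eqref{eq:avg}.

\smallskip
\emph{Step 4: adding the blocks.} Let $w$ be an entry of $J^{-1}$. Then
\[
\partial_iY(w,f)=Y(\partial_iw,f)+\sum_lY(wJ_{li},\partial_lf),
\]
and \eqref{eq:ibp} remains true with $\partial_i$ in place of $D_{\gamma^i}$. These two identities show that \eqref{eq:avg} holds in $\Hs^{\pm1}$ with the extra factor $\lambda^{\pm1}$. Lemma \ref{lem:LP} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norms}(a)]
Let $v=(f,g)=\vartheta-\theta$. The coefficients $\theta+zv$, $z\in[0,1]$, are bounded in $C^6$. The first two derivatives of $X^{\theta+zv}$ in $z$ solve linear Young equations. For $\beta\in(\frac12,H)$, their $C^\beta$ norms are therefore $\mathcal O(\|v\|_{C^1})$ and $\mathcal O(\|v\|_{C^2}^2)$, respectively. Taylor's formula and variation of constants give, at $x=X_0$,
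\begin{equation}\label{eq:lin}
X_t^\vartheta-X_t^\theta=J_t\int_0^tJ_u^{-1}\big(f(\phi_u)\,dB_u+g(\phi_u)\,du\big)+\mathcal R_t,\qquad\|\mathcal R\|_{C^\beta}=\mathcal O(\|v\|_{C^2}^2).
\end{equation}
By Lemma \ref{lem:avg}, \eqref{eq:flow} and the boundedness of $\rho_0$, the increments of the first term are at most $C|t-s|^{1/2}\tn v_{-1}$ in $L^2(\Omega)$. For the remainder, Sobolev embedding and interpolation give
\begin{equation}\label{eq:interp}
\|v\|_{C^2}^2\lesssim\|v\|_q^2\le\|v\|_{-1}\|v\|_{d+6},
\end{equation}
which is at most $C\tn v_{-1}$. Since $\alpha<1/2$, the bound follows. The exponents are sharp by \eqref{eq:sharp} below, applied to $h=\epsilon\cos(2\pi k\cdot x)$ with first $\epsilon\to0$ and then $|k|\to\infty$.
\end{proof}

\subsection{Time discretisation and fitting errors}

Let $\bar\zeta_t^{k,l}=\zeta_{j/n}^{k,l}(X)$ for $t\in(j/n,(j+1)/n]$ and $j\ge1$, and let $\bar\zeta^{k,l}_t=0$ for $t\le1/n$. We may assume that $N$ is large.

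\begin{lemma}\label{lem:disc}
One can choose $A_1$ and $A$ so that, for $|k|,|l|\le N$,
\begin{equation}\label{eq:step}
\|\bar\zeta^{k,l}-\zeta^{k,l}(X)\|_{L^2(\Omega\times[0,1])}\lesssim N^{-d-1},
\end{equation}
and so that the following holds on an event $\Omega_N$ with $\mathbb P(\Omega_N^c)\lesssim1/N$. For all $i\le N$, $|k|,|l|\le N$ and $\vartheta\in\Theta$,
\begin{gather*}
\hat K\asymp K_N,\qquad|\hat a_i-a(X_0^i)|\lesssim N^{-2},\\
|S_{k,l}(\vartheta;\bar X^i,\hat H)-S_{k,l}(\vartheta;X^i,H)|\lesssim N^{-d-1}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\beta=H-\nu/8$, $\beta'=H-\nu/4$ and $R=1+[X]_\beta$. The bounds \eqref{eq:pathwise} apply with the exponent $\beta'$, for every index in $[\underline H,\overline H]$ within distance $\nu/4$ of $H$. We have
\[
\cC_t(F,Z)=t^{-1-\nu}\cC_1(F_{t\cdot},Z_{t\cdot}),\qquad[F_{t\cdot}-F_{t'\cdot}]_{\beta'}\le2[F]_\beta|t-t'|^{\nu/8}.
\]
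Hence $|\zeta^{k,l}_t|\lesssim N^2R^3t^{-\nu}$, and $|\zeta^{k,l}_t-\zeta^{k,l}_{t'}|\lesssim N^2R^3\epsilon^{-3}|t-t'|^{\nu/8}$ for $t,t'\ge\epsilon$. Take $\epsilon=n^{-\nu/48}$ and split the time integral at $2\epsilon$. The left side of \eqref{eq:step} is then at most $CN^2n^{-\nu(1-H)/48}$. This determines $A_1$.

Each increment in $Q_i(h)$ equals $\sigma(X_0^i)$ times the increment of the noise, up to $\mathcal O(M^{-1}+M^{-3H/2})$. The correlations of the noise increments decay like $j^{2H-2}$. So the average of their normalised tensor squares has variance at most $CM_0^{2H-2}$, and
\[
\|(M/h)^{2H}Q_i(h)-a(X_0^i)\|_{L^2}\lesssim M^{-(1-H)/2}.
\]
Let $\Omega_N$ be the event that all these $2N$ errors are at most $M^{-(1-H)/4}$ and that $[X^i]_\beta\le N$ for all $i$. For large $A$, Chebyshev's inequality gives $\mathbb P(\Omega_N^c)\lesssim1/N$. On $\Omega_N$,
\[
|\hat H-H|+|\hat a_i-a(X_0^i)|\lesssim M^{-(1-H)/4}\log M,\qquad\|\bar X^i-X^i\|_{C^{\beta'}}\lesssim NM^{-\nu/8}.
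\]
Finally, consider paths with $[y]_{\beta'}\lesssim N$. By \eqref{eq:pathwise} and Young's inequality, each term of $S_{k,l}$ is Lipschitz in $y\in C^{\beta'}$ and in the Hurst index. The Lipschitz constant is at most $CN^c$, where $c$ is an absolute number. There are fewer than $n$ terms, so all claims follow for $A$ large enough.
\end{proof}

\subsection{Statistical error}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
Put $Z_{k,l}(\vartheta)=N^{-1}\sum_iS_{k,l}(\vartheta;X^i,H)$. By \eqref{eq:white} and \eqref{eq:FG},
\begin{equation}\label{eq:S}
S_{k,l}(\vartheta;X,H)=\int_0^1\bar\zeta_t^{k,l}\otimes\big(F(X_t)\,dW_t+\mu_t(F,G)\,dt\big).
\end{equation}

\emph{Step 1: fluctuations.} Apply Lemma \ref{lem:sing} with $\mathbb H=\mathbb C$ and $\tau=\ang k^{-1/H}$ to
\[
V_s=(e_k(X_t)-e_k(X_s))\,e_l(X_s)\,c(X_s),
\]
where $c$ is $1$ or an entry of $\sigma$ or $b$. We can take $\Lambda=C\ang l$. This gives
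\begin{equation}\label{eq:zeta}
\|\zeta_t^{k,l}\|_{L^4}+\|\bar\zeta_t^{k,l}\|_{L^4}\lesssim t^{-\nu}\ang l^{1-q}.
\end{equation}
It also gives $\|\mu_t(v)\|_{L^4}\lesssim t^{-\nu}\ang{k'}$ if one entry of $v$ is $e_{k'}$ and the others vanish. If $(F,G)$ is replaced by such a $v$, the expression \eqref{eq:S} therefore has $L^2$ norm at most $C\ang l^{1-q}\ang{k'}$.

By \eqref{eq:pathwise}, this expression is pathwise linear and continuous in $(F,G)\in C^1$. Also $\|(F,G)\|_q\lesssim1$. Expanding $(F,G)$ in a Fourier series and using the Cauchy--Schwarz inequality and independence, we get
\[
\E\sup_{\vartheta\in\Theta}|Z_{k,l}(\vartheta)-\E Z_{k,l}(\vartheta)|^2\lesssim\frac{\ang l^{2-2q}}N\sum_{k'}\ang{k'}^{2-2q}\lesssim\frac{\ang l^{-d-3}}N.
\]
Choose $C_0$ with $\hat K\le C_0K_N$ on $\Omega_N$. By \eqref{eq:eps}, the variable
\[
D_1=\Big(\sum_{|k|\le C_0K_N}\sum_l\ang k^{2r}\sup_\vartheta|Z_{k,l}(\vartheta)-\E Z_{k,l}(\vartheta)|^2\Big)^{1/2}
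\]
satisfies $\|D_1\|_{L^2}\lesssim\varepsilon_N(r)$.

\smallskip
\emph{Step 2: the mean.} Define
\[
\Phi_{k,l}(\vartheta)=\E\int_0^1\zeta_t^{k,l}\otimes\mu_t(v_\vartheta)\,dt,\qquad\Phi(\vartheta)^2=\sum_{|k|\le\hat K,\ |l|\le N}\ang k^{2r}|\Phi_{k,l}(\vartheta)|^2.
\]
By \eqref{eq:S} and \eqref{eq:step}, $|\E Z_{k,l}-\Phi_{k,l}|\lesssim N^{-d-1}$. There are at most $CN^{2d}$ pairs $(k,l)$ in the sum, and $\Phi(\theta)=0$. So on $\Omega_N$, Lemma \ref{lem:disc} gives
\[
\cL(\theta)\lesssim D_1+N^{-1},\qquad\Phi(\vartheta)\lesssim\cL(\vartheta)+D_1+N^{-1}.
\]

We have $dB=\Sigma(X)\,d\mathbf X$, where $\Sigma=(-\sigma^{-1}b,\sigma^{-1})$ is bounded in $\Hs^{d+6}$. With $\Sigma_j$ its $j$th row,
\[
\mu_t(e_k\mathbf e_j^\top,0)=\sum_l\hat\Sigma_j(l)\,\cC_t\Big(e_k(X),\int_0^\cdot e_l(X)\,d\mathbf X\Big).
\]
Moreover, $\ang k^{-s_b}\mu_t(0,e_k)$ is the last entry of $\zeta_t^{k,0}$. Extend $I$ bilinearly to complex pairs. Use the Cauchy--Schwarz inequality for $|l|\le N$, and \eqref{eq:zeta} for $|l|>N$. For every row $v$ of $v_\vartheta$ this gives
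\[
\ang k^{-s_\sigma}|I(v,(e_k\mathbf e_j^\top,0))|+\ang k^{-s_b}|I(v,(0,e_k))|\lesssim\Big(\sum_{|l|\le N}|\Phi_{k,l}(\vartheta)|^2\Big)^{1/2}+N^{-1-d/2}.
\]
The supremum in Proposition \ref{prop:dual}, with $K=\hat K$, is therefore at most $C(\Phi(\vartheta)+N^{-1})$. By \eqref{eq:eps}, on $\Omega_N$,
\begin{equation}\label{eq:v}
\tn{v_\vartheta}_r\lesssim\cL(\vartheta)+D_1+\varepsilon_N(r).
\end{equation}

\emph{Step 3: the matrix $a$.} Let $D_2=\|N^{-1}\sum_i\delta_{X_0^i}-\rho_0\|_{-q}$, so that $\E D_2^2\lesssim1/N$. Put $h=\tilde a-a$, $\eta=\max_i|h(X_0^i)|$ and $m=d+6=2q+1$. The space $\Hs^q$ is an algebra, and $\|h\|_m\lesssim1$. Hence
\[
\|h\|_0^2\lesssim\int|h|^2\rho_0\lesssim\eta^2+D_2\|h\|_q^2\lesssim\eta^2+D_2\|h\|_0^{1+1/m}.
\]
So either $\|h\|_0\lesssim\eta$ or $\|h\|_0^{1-1/m}\lesssim D_2$. Since $\|h\|_1\lesssim\|h\|_0^{1-1/m}$ and $\eta\lesssim1$, we obtain
\begin{equation}\label{eq:a}
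\|\tilde a-a\|_1\lesssim D_2+\eta^{1/2}\le D_2+N^{-1/2}\big(\cL(\vartheta)+\cL(\theta)\big)^{1/2}.
\end{equation}
The last term is at most $N^{-1}+\cL(\vartheta)+\cL(\theta)$. Combine \eqref{eq:v}, \eqref{eq:a} and Lemma \ref{lem:alg}, and take $R_N=D_1+D_2+\varepsilon_N(r)$.
\end{proof}

By Corollary \ref{cor:nn}, the upper bounds in Theorem \ref{thm:main} are now proved.

\subsection{Lower bounds}

Let $\mathsf E=\mathbf e_2\mathbf e_1^\top-\mathbf e_1\mathbf e_2^\top$. For a real function $h$ of mean zero, consider the two families
\[
\theta(h)=(e^{h\mathsf E},0)\ \text{ with }s_*=s_\sigma,\qquad\qquad\theta(h)=(\mathrm{Id},h\mathbf e_1)\ \text{ with }s_*=s_b.
\]
We use the first if $\kappa=m_\sigma-s_\sigma$, and the second if $\kappa=m_b-s_b$. In both families $a=\mathrm{Id}$.

\smallskip
\emph{Step 1: the linearised solution.} By \eqref{eq:lin}, the solution started at $x$ satisfies
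\[
X_1^{\theta(h)}=x+B_1+Y^h(x,B)+\mathcal O(\|h\|_{C^2}^2).
\]
Here $Y^h=\int_0^1h(x+B_t)\,\mathsf E\,dB_t$ in the first family, and $Y^h=\mathbf e_1\int_0^1h(x+B_t)\,dt$ in the second. We claim that
\begin{equation}\label{eq:sharp}
\|Y^h\|_{2;0}\gtrsim\|h\|_{s_*-1}.
\end{equation}
By Plancherel's identity it suffices to consider $h=e_k$ with $k\ne0$. For the first family, choose a unit vector $z\in\operatorname{span}(\mathbf e_1,\mathbf e_2)$ orthogonal to $k$. Then $z\cdot B$ is independent of $k\cdot B$, and
\begin{align*}
\E|Y^{e_k}|^2&\ge\E\Big|\int_0^1e_k(B_t)\,d(z\cdot B_t)\Big|^2\\
&=H(2H-1)\iint_{[0,1]^2}|t-s|^{2H-2}e^{-2\pi^2|k|^2|t-s|^{2H}}ds\,dt\asymp|k|^{\frac1H-2}.
\end{align*}
For the second family, $\E|Y^{e_k}|^2=\iint e^{-2\pi^2|k|^2|t-s|^{2H}}ds\,dt\asymp|k|^{-1/H}$. This proves \eqref{eq:sharp}.

\smallskip
\emph{Step 2: the hypotheses.} Let $\mathcal K$ contain one point of each pair $\pm k$ with $0<|k|\le K_N$. For $\omega\in\{-1,1\}^{\mathcal K}$ and a small $\epsilon>0$ put
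\[
h_\omega=\frac\epsilon{\sqrt N}\sum_{k\in\mathcal K}\omega_k|k|^{-s_*}\cos(2\pi k\cdot x),\qquad\theta_\omega=\theta(h_\omega).
\]
Then $\|h_\omega\|_{s_*+\kappa}\lesssim\epsilon$, so $\theta_\omega\in\Theta$. By \eqref{eq:eps} and \eqref{eq:interp}, for $r\in[-1,0]$,
\begin{equation}\label{eq:h}
\|h_\omega\|_{s_*+r}\asymp\epsilon\,\varepsilon_N(r),\qquad\|h_\omega\|_{C^2}^2\lesssim\epsilon^2\varepsilon_N(r).
\end{equation}
Composition with a Lipschitz map vanishing at $0$ is bounded on $\Hs^{s_\sigma}$. Together with $e^{h\mathsf E}-e^{h'\mathsf E}=e^{h'\mathsf E}(e^{(h-h')\mathsf E}-\mathrm{Id})$, this gives $\tn{\theta_\omega-\theta_{\omega'}}_0\lesssim\|h_\omega-h_{\omega'}\|_{s_*}$. If $\omega$ and $\omega'$ differ in one coordinate, Theorem \ref{thm:norms}(b) therefore yields
\begin{equation}\label{eq:KL}
\mathrm{KL}\big(P_{\theta_\omega}^{\otimes N}\,\big|\,P_{\theta_{\omega'}}^{\otimes N}\big)\lesssim N\|h_\omega-h_{\omega'}\|_{s_*}^2\lesssim\epsilon^2.
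\end{equation}

\emph{Step 3: separation.} Let $D$ be either the part of $d_r$ that belongs to the varying coefficient, or $\cE_\alpha$. In the latter case put $r=-1$. We claim that
\begin{equation}\label{eq:sep}
D(\theta_\omega,\theta_{\omega'})\ge c\|h_\omega-h_{\omega'}\|_{s_*+r}-C\epsilon^2\varepsilon_N(r).
\end{equation}
For $D=\cE_\alpha$, fix $O$. Up to a remainder controlled by \eqref{eq:h}, the difference $X_1^{\theta_\omega O}-X_1^{\theta_{\omega'}}$ equals
\[
(O-\mathrm{Id})B_1+\big[Y^{h_\omega}(x,OB)-Y^{h_{\omega'}}(x,B)\big].
\]
The bracket has mean zero in $x$, so the two terms are orthogonal in $L^2(\Omega\times\T^d)$. The first has norm $|O-\mathrm{Id}|$. By Young's inequality, replacing $OB$ by $B$ changes the bracket by at most $C|O-\mathrm{Id}|$ in this norm. The norm of the sum is thus at least $c\|Y^{h_\omega-h_{\omega'}}\|_{2;0}$. Since $\rho_0$ is bounded below, \eqref{eq:sharp} gives \eqref{eq:sep}.

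For the coefficient error in the first family, apply the same argument to the linearisation $(O-\mathrm{Id})+[h_\omega\mathsf EO-h_{\omega'}\mathsf E]$. For the coefficient error in the second family, \eqref{eq:sep} is immediate.

\smallskip
\emph{Step 4: conclusion.} We follow Assouad's argument \cite[Section 2.7]{Tsy}. Given an estimator $\hat\theta$ based on the full trajectories, let $\hat\omega$ minimise $\omega'\mapsto D(\hat\theta,\theta_{\omega'})$. Then $D(\theta_{\hat\omega},\theta_\omega)\le2D(\hat\theta,\theta_\omega)$. Draw $\omega$ uniformly at random. For small $\epsilon$, \eqref{eq:KL} and Pinsker's inequality give $\mathbb P(\hat\omega_k\ne\omega_k)\ge1/4$ for every $k\in\mathcal K$. By orthogonality and \eqref{eq:h},
\[
\E\|h_{\hat\omega}-h_\omega\|_{s_*+r}^2\gtrsim\epsilon^2\varepsilon_N(r)^2.
\]
Together with \eqref{eq:sep} this gives
\[
\max_\omega\big(\E_{\theta_\omega}D(\hat\theta,\theta_\omega)^2\big)^{1/2}\ge(c\epsilon-C\epsilon^2)\,\varepsilon_N(r).
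\]
Fixing $\epsilon$ small completes the proof of Theorem \ref{thm:main}.\qed

\end{document}
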